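\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\vol}{vol}

\title{How to cut a cake truthfully with a determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Barbanel, $n$ players with linearly independent non-atomic measures can share a cake so that the matrix of their values departs from their positive entitlements in any prescribed direction. We determine what remains of this theorem when the measures are private and the mechanism must be truthful in expectation. Apart from the matrices with equal rows, exactly one direction survives: the super envy-free one, with $1$ on the diagonal and $-1/(n-1)$ elsewhere.

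For this direction we give a randomized mechanism. With equal entitlements, each of its outcomes is equitable and envy-free, and is super envy-free whenever such a division exists. Its margin is proportional to the power $n/(n-1)$ of a volume, and we prove that this exponent is forced. Among truthful mechanisms for this direction, the margin is optimal within a factor $4(n-1)$ at every profile. It is exactly optimal for two players and for cakes made of $n$ homogeneous parts.

We also solve the truthful version of Barbanel's problem on inequality constraints, for independent measures and mutual enmities. The main condition is that two friends always have a common enemy.
\end{abstract}

\maketitle

\section*{Introduction}

Throughout, the cake is $X=[0,1]$ with its Borel sets, and it is shared among $n\geq2$ players. The tastes of player $i$ are described by a non-atomic probability measure $\mu_i$. We call $\bmu=(\mu_1,\ldots,\mu_n)$ a \emph{profile}, and we say that it is \emph{independent} when its measures are linearly independent. A division is a measurable partition $X=\sqcup_{j=1}^nX_j$, and its \emph{sharing matrix} is $(\mu_i(X_j))$. We will meet the following properties of a division:
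\begin{itemize}
\item Equitable: $\mu_i(X_i)=\mu_j(X_j)$ for all $i,j$.
\item Envy-free: $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$.
\item Super envy-free: $\mu_i(X_i)>1/n>\mu_i(X_j)$ for all $i\neq j$.
\end{itemize}

Barbanel \cite{Bar1} proved that the profiles admitting a super envy-free division are the independent ones, and Webb \cite{Webb} showed how to construct such a division. In fact independence allows much more \cite{Bar2}. Fix entitlements $p=(p_1,\ldots,p_n)$, positive and with sum $1$, and let $P$ be the matrix whose rows all equal $p$. Then, for every matrix $K=(k_{ij})$ with zero row sums, $P+\delta K$ is a sharing matrix for some $\delta>0$. Ch\`eze and Amodei \cite{CA} call these divisions \emph{hyper envy-free}. They use a Gram matrix to obtain an explicit admissible margin $\delta$, and to decide whether given relations $\mu_i(X_j)\,r_{ij}\,p_j$, with $r_{ij}\in\{<,=,>\}$, can be satisfied.

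All these results take the measures as known. However, the measures have to be declared by the players, and a player may gain by declaring a false one.

\begin{Def}\label{def:mech}
A \emph{mechanism} associates with each declared profile a random division, the event $x\in X_j$ being jointly measurable in $x$ and in the random draw. It is \emph{truthful} (in expectation) if, whatever the others declare, each player maximizes the expected value of her piece by declaring her true measure.

A mechanism \emph{realizes} $K$ if, for every independent profile $\bmu$, its expected sharing matrix is $P+\delta(\bmu)K$ for some $\delta(\bmu)>0$.
\end{Def}

Randomness is natural here: already for two players, no deterministic truthful mechanism guarantees each of them the value $1/2$, see \cite{BST}. Mossel and Tamuz \cite{MT} and Chen, Lai, Parkes and Procaccia \cite{CLPP} obtain truthfulness by assigning at random $n$ pieces worth $1/n$ to everybody. This is the case $\delta=0$. Mossel and Tamuz also give every player more than $1/n$ in expectation when the measures are not all equal, without constraints on how she values the other pieces. For finitely many divisible goods, truthful envy-free mechanisms have been obtained by discarding part of the goods \cite{CGG}, or from scoring rules \cite{FWVP}. We know of no earlier truthful mechanism that guarantees super envy-freeness for $n\geq3$. This leads to the following question:\\

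\emph{Which hyper envy-free divisions can be obtained truthfully, and with what margin?}\\

Let $K_0$ be the matrix with $1$ on the diagonal and $-1/(n-1)$ elsewhere. We prove that a truthful mechanism realizes $K$ if and only if the rows of $K$ are equal or $K$ is a positive multiple of $K_0$ (Theorem~\ref{thm:rigid}). The first case is only a change of entitlements. Thus incentives single out super envy-freeness among all the hyper envy-free notions.

Our mechanism for $K_0$ (Theorem~\ref{thm:mech}) has, in every outcome, the margin
$$\cB(\bmu)=(n-1)^{\frac1{n-1}}\,\min_i(p_i)\;N(\bmu)^{\frac n{n-1}}.$$
Here $N(\bmu)$ is an explicit volume of the simplex with vertices $\mu_1,\ldots,\mu_n$, which is at least the determinant of the Gram matrix of \cite{CA}. Conversely, every truthful mechanism realizing $K_0$ satisfies $\delta(\bmu)\leq4(n-1)\cB(\bmu)$. It even satisfies $\delta(\bmu)\leq\cB(\bmu)$ if $n=2$ or if the cake consists of $n$ homogeneous parts (Theorem~\ref{thm:upper}).

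The problem of inequality constraints, which comes from \cite{Bar2}, also has a strategic version:\\

\emph{For which relations $r_{ij}$ can a truthful mechanism guarantee $\mu_i(X_j)\,r_{ij}\,p_j$ on all independent profiles?}\\

We answer it under the assumption that $r_{ij}$ is ``$<$'' exactly when $r_{ji}$ is (Theorem~\ref{thm:rel}). All our mechanisms receive the measures themselves; they are not protocols in the Robertson--Webb query model.

Section~\ref{sec:tools} collects our tools. Section~\ref{sec:main} constructs the mechanism, shows that no other direction is possible, and bounds the margin. Section~\ref{sec:eff} treats relation matrices, and then gives a variant of the mechanism which is computed from a Gram determinant.

\section{The toolbox}\label{sec:tools}

We write $\bmu[j\to\nu]$ for the profile $\bmu$ with $\mu_j$ replaced by $\nu$. As in \cite{CA}, we put $\mu=\mu_1+\cdots+\mu_n$ and $f_i=d\mu_i/d\mu$, with $0\leq f_i\leq1$. We also fix the constants
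$$\theta=\frac1{n-1},\qquad s=1+\theta=\frac n{n-1},\qquad c=\theta^{-\theta}\min_i(p_i).$$
Note that $s/n=\theta$. A \emph{fractional division} is a family $\eta=(\eta_1,\ldots,\eta_n)$ of nonnegative measurable functions with sum $1$.

\begin{Thm}[Dvoretzky, Wald, Wolfowitz \cite{DWW}]\label{thm:DWW}
Let $\nu_1,\ldots,\nu_m$ be finite non-atomic measures on a measurable set $Y$. The set of matrices $(\nu_a(Y_j))$, where $Y=\sqcup_{j=1}^nY_j$, is compact. It is equal to the set of matrices $(\int\eta_j\,d\nu_a)$, where $\eta$ is a fractional division of $Y$.
\end{Thm}

This theorem only controls the declared measures. To study incentives we must also control the unknown true measure of a player who lies. A lottery does both.

\begin{Lem}\label{lem:lottery}
Let $\bmu$ be a profile and $\eta$ a fractional division. There is a random division such that $\Pr(x\in X_j)=\eta_j(x)$ for all $x$ and $j$, and such that every outcome satisfies $\mu_i(X_j)=\int\eta_j\,d\mu_i$ for all $i,j$.
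\end{Lem}

\begin{proof}
Put $\eta^0=\eta$. Given $\eta^t$, let $A^t_j$ be the set of $x$ for which $j$ is the first index with $\eta^t_j(x)\geq1/n$. Writing $\chi$ for indicator functions, the formula
$$\eta^t_j=\tfrac1n\chi_{A^t_j}+\big(1-\tfrac1n\big)\eta^{t+1}_j$$
defines a fractional division $\eta^{t+1}$.

Put $Z_0=X$. By Theorem~\ref{thm:DWW}, we can cut $Z_t$ into $n$ parts of equal value for each of the measures $\chi_{A^t_j}\mu_i$ and $\eta^{t+1}_j\mu_i$. Let $Y_t$ be one of these parts, chosen uniformly at random, and let $Z_{t+1}=Z_t\setminus Y_t$. Player $j$ receives $\bigcup_t(Y_t\cap A^t_j)$, and player $1$ also receives $\bigcap_tZ_t$. Each step has finitely many outcomes, so joint measurability is clear.

In every outcome, $\mu_i(Z_t)=(1-1/n)^t$ and
$$\int_{Z_t}\eta^t_j\,d\mu_i=\mu_i(Y_t\cap A^t_j)+\int_{Z_{t+1}}\eta^{t+1}_j\,d\mu_i.$$
Summing over $t$ gives the second assertion. Each $x$ lies in $Y_t$ with probability $\frac1n(1-\frac1n)^t$, and in $\bigcap_tZ_t$ with probability $0$. Since $\eta_j=\sum_t\frac1n(1-\frac1n)^t\chi_{A^t_j}$, the first assertion follows.
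\end{proof}

From now on we describe a mechanism by the functions $\eta_j(x)=\Pr(x\in X_j)$. The expected value of $X_j$ for any measure $\nu$ is $\int\eta_j\,d\nu$. For the declared profile $\bmu$ we put
$$z_j^{\bmu}=\eta_j-p_j,\qquad \Delta_{ij}(\bmu)=\int z_j^{\bmu}\,d\mu_i.$$
Then $\sum_jz_j^{\bmu}=0$, and truthfulness means that
\begin{equation}\label{eq:T}
\Delta_{jj}(\bmu[j\to\nu])\geq\int z_j^{\bmu}\,d\nu\qquad\text{for all }\bmu,\ j,\ \nu.
\end{equation}
Here $\nu$ is the true measure of player $j$ and $\mu_j$ is her lie. If $\nu=\sum_la_l\mu_l$, the right-hand side is $\sum_la_l\Delta_{lj}(\bmu)$.

The next lemma is a case of the classical convexity and envelope argument of mechanism design, see e.g. \cite{Rochet}.

\begin{Lem}\label{lem:power}
Let $I\subset(0,\infty)$ be an interval, $\sigma\in\RR$ and $\psi:I\to\RR$. Suppose that $\psi(\rho')\geq\psi(\rho)\big(1+\sigma(\rho'/\rho-1)\big)$ for all $\rho,\rho'\in I$. Then $\psi$ is convex, and $\psi(\rho)=C\rho^\sigma$ for a constant $C$.
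\end{Lem}

\begin{proof}
The function $\psi$ is a maximum of affine functions. Hence it is convex and bounded on compact subintervals. The hypothesis, used twice, gives
$$\sigma\frac{\psi(\rho)}{\rho}(\rho'-\rho)\leq\psi(\rho')-\psi(\rho)\leq\sigma\frac{\psi(\rho')}{\rho'}(\rho'-\rho).$$
Thus $\psi$ is continuous, and then differentiable with $\psi'(\rho)=\sigma\psi(\rho)/\rho$.
\end{proof}

We now introduce signed volumes of a simplex of measures.

\begin{Def}
A \emph{form} is a bounded measurable alternating function $\Omega$ on $X^{n-1}$. For finite signed measures we write $\Omega(w_1,\ldots,w_{n-1})=\int\Omega\,dw_1\cdots dw_{n-1}$. For probability measures, possibly with atoms, we put
$$\vol_\Omega(\bmu)=\Omega(\mu_1-\mu_n,\ldots,\mu_{n-1}-\mu_n).$$
We denote by $\Omega^{\bmu}_j(x)$ the value of $\vol_\Omega$ when $\mu_j$ is replaced by the Dirac mass at $x$. The form is \emph{admissible} if $|\Omega^{\bmu}_j(x)-\Omega^{\bmu}_j(y)|\leq1$ for all $\bmu,j,x,y$.
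\end{Def}

\begin{Lem}\label{lem:vol}
For every form $\Omega$ we have:
\begin{enumerate}
\item $\int\Omega^{\bmu}_j\,d\nu=\vol_\Omega(\bmu[j\to\nu])$ for every probability measure $\nu$.
\item $\int\Omega^{\bmu}_j\,d\mu_i=0$ if $i\neq j$.
\item $\sum_j\Omega^{\bmu}_j(x)=\vol_\Omega(\bmu)$ for all $x$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\tau$ be a signed measure. We write $\mu_i-\mu_n=(\mu_i-\tau)-(\mu_n-\tau)$ and expand. As $\Omega$ is alternating, we get
\begin{equation}\label{eq:expand}
\vol_\Omega(\bmu)=\sum_{j=1}^n(-1)^{n-j}\,\Omega\big((\mu_l-\tau)_{l\neq j}\big).
\end{equation}
The choice $\tau=0$ and Fubini's theorem give (1). Now take $\tau=\nu$. When \eqref{eq:expand} is applied to $\bmu[j\to\nu]$, only the $j$-th term survives. Therefore $\vol_\Omega(\bmu[j\to\nu])$ is the $j$-th term of \eqref{eq:expand}. Taking $\nu=\mu_i$ gives (2), and taking a Dirac mass gives (3).
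\end{proof}

\begin{Def}\label{def:N}
We denote by $D(\bmu)$ the largest determinant of a sharing matrix of $\bmu$, and we put
$$V(\bmu)=\frac1{(n-1)!}\int_{X^{n-1}}\Big|\det\big(f_i(x_l)-f_n(x_l)\big)_{i,l<n}\Big|\,d\mu(x_1)\cdots d\mu(x_{n-1}),$$
$$N(\bmu)=\max\Big(D(\bmu),\ \frac{V(\bmu)}{2(n-1)}\Big).$$
\end{Def}

The number $D(\bmu)$ exists by Theorem~\ref{thm:DWW}. Since we can exchange two pieces, it is also the largest absolute value of such a determinant. As observed in \cite{CA}, the Gram matrix $G=(\int f_if_j\,d\mu)$ is a sharing matrix: take $\eta_j=f_j$. Thus
$$N(\bmu)\geq D(\bmu)\geq\det G>0\quad\text{for every independent profile.}$$
The coefficients of a linear relation between probability measures have sum zero. So a profile is dependent if and only if the differences $\mu_i-\mu_n$, $i<n$, are dependent, and then $N(\bmu)=0$.

\begin{Lem}\label{lem:family}
There is a family $\mathcal F$ of admissible forms, which does not depend on the profile, such that $N(\bmu)=\max_{\Omega\in\mathcal F}\vol_\Omega(\bmu)$ for every profile $\bmu$.
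\end{Lem}

\begin{proof}
We put two kinds of forms in $\mathcal F$. First, for each partition $X=\sqcup_{l=1}^nA_l$, we take $\Omega=\det(\chi_{A_l}(x_i))_{i,l<n}$. The rows of a sharing matrix have sum $1$, so
\begin{equation}\label{eq:det}
\vol_\Omega(\bmu)=\det\big((\mu_i-\mu_n)(A_l)\big)_{i,l<n}=\det\big(\mu_i(A_l)\big)_{i,l\leq n}.
\end{equation}
The maximum over these forms is $D(\bmu)$. The difference $\Omega_j^{\bmu}(x)-\Omega_j^{\bmu}(y)$ is a determinant in which row $j$ is a difference of two vectors of the canonical basis and the other rows are probability vectors. By multilinearity, it is a convex combination of determinants in which these other rows are canonical vectors. The latter determinants belong to $\{-1,0,1\}$, so $\Omega$ is admissible.

Second, we take all the forms with $|\Omega|\leq1/(2(n-1))$. They are admissible, because only $n-1$ terms of \eqref{eq:expand} with $\tau=0$ involve $\mu_j$. Let $d$ be the determinant appearing in the definition of $V$. Antisymmetrization gives
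$$\vol_\Omega(\bmu)=\frac1{(n-1)!}\int\Omega\cdot d\ \,d\mu^{\otimes(n-1)}.$$
The maximum is $V(\bmu)/(2(n-1))$, reached for $\Omega=\operatorname{sign}(d)/(2(n-1))$.
\end{proof}

\section{Existence of truthful hyper envy-free mechanisms and explicit bounds}\label{sec:main}

\subsection{Sufficient conditions}

The constructions of \cite{Webb} and \cite{CA} start from a sharing matrix $M$ and redistribute its pieces according to $M^{-1}(P+\delta K)$, for any small enough $\delta$. For the forms of the first kind, formula \eqref{eq:rule} below is this redistribution. What makes it truthful is that $M$ has maximal determinant and that $\delta$ is proportional to $(\det M)^s$. Determinants have been used to obtain truthfulness in another setting, that of peer prediction with payments \cite{Kong}.

\begin{Prop}\label{prop:rule}
Let $\mathcal F$ be a family of admissible forms such that, for each profile, $L(\bmu)=\max_{\Omega\in\mathcal F}\vol_\Omega(\bmu)$ exists and is nonnegative. Given $\bmu$, choose a maximizing form $\Omega$, write $L=L(\bmu)$ and put
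\begin{equation}\label{eq:rule}
\eta_j(x)=p_j+c\,L^{\theta}\big(s\,\Omega_j^{\bmu}(x)-\theta L\big).
\end{equation}
This defines a truthful mechanism with sharing matrix $P+c\,L(\bmu)^sK_0$.
\end{Prop}

\begin{proof}
Lemma~\ref{lem:vol}(3) and the equality $s=n\theta$ give $\sum_j\eta_j=1$. The mean of $\Omega^{\bmu}_j$ for $\mu_j$ is $L$, so admissibility gives $\Omega_j^{\bmu}\geq L-1$. Hence
$$\eta_j\geq p_j-c\,L^\theta(s-L).$$
On $[0,\infty)$, the function $L^\theta(s-L)$ is maximal at $L=\theta$, where it equals $\theta^\theta$. By the choice of $c$ we get $\eta_j\geq0$. Thus $\eta$ is a fractional division.

By Lemma~\ref{lem:vol}, $\int\eta_j\,d\mu_i$ equals $p_j+cL^s$ if $i=j$, and $p_j-\theta cL^s$ otherwise. This is the announced matrix.

Suppose now that the true measure of player $j$ is $\nu$, and put $L'=L(\bmu[j\to\nu])$. The form $\Omega$ belongs to $\mathcal F$, so $\int\Omega^{\bmu}_j\,d\nu=\vol_\Omega(\bmu[j\to\nu])\leq L'$. Therefore
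$$\int z_j^{\bmu}\,d\nu\leq c\big(L^s+sL^{s-1}(L'-L)\big)\leq c\,(L')^s=\Delta_{jj}(\bmu[j\to\nu]).$$
The second inequality holds because $t\mapsto t^s$ lies above its tangents. This is \eqref{eq:T}.
\end{proof}

\begin{Thm}\label{thm:mech}
For all $n\geq2$ and all positive entitlements $p$, there is a truthful mechanism such that, for every profile, every outcome has the sharing matrix $P+\cB(\bmu)K_0$, where
$$\cB(\bmu)=c\,N(\bmu)^s\geq c\,(\det G)^s.$$
The margin $\cB(\bmu)$ is positive exactly when $\bmu$ is independent. In particular, for $p=(1/n,\ldots,1/n)$, every outcome is equitable and envy-free, and it is super envy-free whenever a super envy-free division exists.
\end{Thm}

\begin{proof}
Apply Proposition~\ref{prop:rule} to the family of Lemma~\ref{lem:family}, and draw the division with Lemma~\ref{lem:lottery}. The last assertion holds because only independent profiles admit a super envy-free division \cite{Bar1}.
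\end{proof}

\subsection{Necessary conditions}

We now show that $K_0$ is the only nontrivial possibility. We assume neither continuity nor symmetry of the mechanism.

\begin{Thm}\label{thm:rigid}
Let $n\geq2$, let $p$ be positive entitlements, and let $K$ have zero row sums. There is a truthful mechanism realizing $K$ if and only if all the rows of $K$ are equal or $K$ is a positive multiple of $K_0$.
\end{Thm}

\begin{proof}
If all rows equal $(q_1,\ldots,q_n)$, we take the constants $\eta_j=p_j+\delta q_j$ with a fixed small $\delta>0$. The positive multiples of $K_0$ are covered by Theorem~\ref{thm:mech}.

Conversely, consider a truthful mechanism realizing $K\neq0$. Let $\bmu$ be independent and $i\neq j$. For $0<\rho\leq1$, the profile
$$\bmu^\rho=\bmu[j\to\rho\mu_j+(1-\rho)\mu_i]$$
is independent. We say that it is obtained by \emph{moving $j$ towards $i$ with ratio $\rho$}. The $j$-th measure of $\bmu^{\rho'}$ is the combination of the $j$-th and $i$-th measures of $\bmu^\rho$ with coefficients $\rho'/\rho$ and $1-\rho'/\rho$. So \eqref{eq:T} gives
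\begin{equation}\label{eq:line}
k_{jj}\,\delta(\bmu^{\rho'})\geq\delta(\bmu^\rho)\Big(\frac{\rho'}{\rho}k_{jj}+\Big(1-\frac{\rho'}{\rho}\Big)k_{ij}\Big)\qquad(0<\rho,\rho'\leq1).
\end{equation}
If $k_{jj}=0$, we take $\rho'<\rho$ and then $\rho'>\rho$, and we find $k_{ij}=0$. Thus column $j$ vanishes. Otherwise we call $j$ \emph{active}, and Lemma~\ref{lem:power} applied to $\psi(\rho)=k_{jj}\delta(\bmu^\rho)$ gives
\begin{equation}\label{eq:move}
\delta(\bmu^\rho)=\rho^{\sigma_{ij}}\delta(\bmu),\qquad\text{where }\sigma_{ij}=1-k_{ij}/k_{jj}.
\end{equation}
These exponents do not depend on $\bmu$. We compare them by reaching the same profile in two ways.

Let $j$ be active and let $i,j,l$ be distinct. Move $j$ towards $i$ with ratio $1/2$, and then towards $l$ with ratio $2/3$. Her measure becomes $(\mu_i+\mu_j+\mu_l)/3$, which is symmetric in $i$ and $l$. Hence
$$(1/2)^{\sigma_{ij}}(2/3)^{\sigma_{lj}}=(1/2)^{\sigma_{lj}}(2/3)^{\sigma_{ij}},$$
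that is, $\sigma_{ij}=\sigma_{lj}$.

Let $i\neq j$ be both active. Move $j$ towards $i$ with ratio $2/3$, and then $i$ towards $j$ with ratio $1/2$. The measures of $i$ and $j$ become $(2\mu_i+\mu_j)/3$ and $(\mu_i+2\mu_j)/3$. Exchanging the roles of $i$ and $j$ leads to the same profile, so in the same way $\sigma_{ij}=\sigma_{ji}$.

Thus all the exponents have a common value $\sigma$, and $k_{ij}=(1-\sigma)k_{jj}$ for all $i\neq j$, whether $j$ is active or not. If $\sigma=0$, the rows of $K$ are equal. Suppose $\sigma\neq0$. Row $i$ has sum zero, so
$$\sigma k_{ii}+(1-\sigma)\operatorname{tr}K=0.$$
Therefore the diagonal entries have a common value $\kappa$, which is nonzero as $K\neq0$, and $\sigma+(1-\sigma)n=0$. This means $\sigma=s$ and $K=\kappa K_0$. Finally, $\kappa\rho^s$ is convex by Lemma~\ref{lem:power} and $s>1$, so $\kappa>0$.
\end{proof}

\begin{Rem}
The proof of necessity only uses convex combinations of the measures of one independent profile. So the obstruction is already present for $n$ homogeneous divisible goods.
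\end{Rem}

\subsection{The largest truthful margin}

In this subsection, $\delta$ denotes the margin of an arbitrary truthful mechanism realizing $K_0$. We first show that it has to be the power $s$ of a volume.

\begin{Prop}\label{prop:law}
Let $\bmu$ and $\bnu$ be independent profiles such that
\begin{equation}\label{eq:B}
\nu_i-\nu_n=\sum_{l<n}b_{il}(\mu_l-\mu_n)\qquad(i<n),
\end{equation}
where $B=(b_{il})$ has positive determinant. Then $\delta(\bnu)=(\det B)^s\,\delta(\bmu)$.
\end{Prop}

\begin{proof}
For any two independent profiles $\boldsymbol\lambda$ and $\boldsymbol\lambda[j\to\tau]$, inequality \eqref{eq:T} reads
\begin{equation}\label{eq:sub}
\delta(\boldsymbol\lambda[j\to\tau])\geq\delta(\boldsymbol\lambda)+\int z_j^{\boldsymbol\lambda}\,d(\tau-\lambda_j).
\end{equation}
We have $|z_j^{\boldsymbol\lambda}|\leq1$, and independence is an open condition for the total variation norm. Changing one measure at a time, we see that $\delta$ is locally Lipschitz on the set of independent profiles.

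\emph{Step 1: moving one vertex.} Let $\tau=\sum_la_l\lambda_l$ be a probability measure with $a_j>0$. We claim that $\delta(\boldsymbol\lambda[j\to\tau])=a_j^s\,\delta(\boldsymbol\lambda)$. As $\sum_la_l=1$, the right-hand side of \eqref{eq:sub} is $\delta(\boldsymbol\lambda)(1+s(a_j-1))$. If $a_j=1$, the claim follows by exchanging the two profiles. Otherwise, we parametrize the segment from $\lambda_j$ to $\tau$ by the coefficient $\rho$ of $\lambda_j$. The same inequality, between any two points of this segment, is the hypothesis of Lemma~\ref{lem:power} with $\sigma=s$. The claim follows.

\emph{Step 2: translations.} Let $Q$ be the relative interior of the convex hull of the $2n$ measures $\mu_i,\nu_i$. It has finite dimension. By Rademacher's theorem, $\delta$ is differentiable at almost every independent $\boldsymbol\lambda\in Q^n$. Let $w$ be parallel to $Q$. At such a point, \eqref{eq:sub} shows that the derivative of $\delta$ with respect to $\lambda_j$ in the direction $w$ is $\int z_j^{\boldsymbol\lambda}\,dw$. Since $\sum_jz_j^{\boldsymbol\lambda}=0$, the derivative in the direction $(w,\ldots,w)$ vanishes almost everywhere. Being locally Lipschitz, $\delta$ is therefore locally invariant under these simultaneous translations.

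\emph{Step 3: connectedness.} For $\beta\in Q$ and a matrix $C=(c_{il})$ of size $n-1$ with $\det C>0$, put
$$\lambda_n=\beta,\qquad\lambda_i=\beta+\sum_{l<n}c_{il}(\mu_l-\mu_n)\quad(i<n).$$
Let $O$ be the open set of pairs $(\beta,C)$ for which $\boldsymbol\lambda\in Q^n$. The function $\delta(\boldsymbol\lambda)/(\det C)^s$ is locally constant on $O$: we use Step~1 to change the rows of $C$ one at a time, and Step~2 to change $\beta$.

Moreover, $O$ is connected. Indeed, $Q$ is convex and the matrices of positive determinant form a path-connected set. So two points of $O$ are joined by a path $(\beta_t,C_t)$ with $\beta_t\in Q$ and $\det C_t>0$. By compactness, the path $(\beta_t,\varepsilon C_t)$ lies in $O$ for small $\varepsilon>0$. Its ends are joined in $O$ to the two given points by dilating the matrix.

Thus $\delta(\boldsymbol\lambda)/(\det C)^s$ is constant on $O$. Fix $\beta_0\in Q$ and replace each measure $\tau$ of $\bmu$ and $\bnu$ by $(1-\varepsilon)\tau+\varepsilon\beta_0$. We obtain two points of $O$, with matrices $(1-\varepsilon)I$ and $(1-\varepsilon)B$. Letting $\varepsilon\to0$ gives the result.
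\end{proof}

The next lemma extends a bound from the simplest profiles to the others. For a matrix $W$ with $k$ rows and a set $J$ of $k$ columns, $W_J$ denotes the corresponding square submatrix.

\begin{Lem}\label{lem:minors}
Let $\Phi$ be a nonnegative function on the $k\times m$ real matrices. Suppose that:
\begin{enumerate}
\item $\Phi(W)=0$ if $W$ has rank less than $k$, and $\Phi(BW)=\det(B)\,\Phi(W)$ if $\det B>0$;
\item $\Phi$ is subadditive in each row;
\item $\Phi(W)\leq|\det W_J|$ if the columns of $W$ outside $J$ vanish.
\end{enumerate}
Then $\Phi(W)\leq\sum_J|\det W_J|$ for all $W$.
\end{Lem}

\begin{proof}
We use induction on the number of nonzero minors $\det W_J$. If there is none, we use (1). If there is exactly one, Cramer's rule shows that the other columns vanish, and we use (3).

Otherwise, some column $x$ appears in some of the nonzero minors but not in all of them. Row operations of determinant $1$ change neither $\Phi$ nor the minors. So we may assume that column $x$ has a single nonzero entry, say in row $i$. Let $W'$ be obtained from $W$ by setting to zero all the other entries of row $i$, and $W''$ by setting to zero this entry only. By (2), $\Phi(W)\leq\Phi(W')+\Phi(W'')$. The nonzero minors of $W'$ are those of $W$ that use column $x$, and the nonzero minors of $W''$ are the remaining ones. The induction hypothesis applies to both matrices and gives the result.
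\end{proof}

\begin{Thm}\label{thm:upper}
Let $\delta$ be the margin of a truthful mechanism realizing $K_0$, and let $\bmu$ be an independent profile.
\begin{enumerate}
\item Suppose that the differences $\mu_i-\mu_n$ span the same space as the differences $\pi_i-\pi_n$ of $n$ mutually singular non-atomic probability measures. Then $\delta(\bmu)\leq c\,D(\bmu)^s\leq\cB(\bmu)$.
\item In all cases, $\delta(\bmu)\leq c\,V(\bmu)^s\leq4(n-1)\,\cB(\bmu)$.
\end{enumerate}
\end{Thm}

The hypothesis of (1) holds when the cake consists of $n$ homogeneous parts, meaning $n$ sets on each of which all the $f_i$ are constant. For $n=2$ it always holds, by the Jordan decomposition of $\mu_1-\mu_2$.

\begin{proof}
By \eqref{eq:det}, relation \eqref{eq:B} implies $D(\bnu)=|\det B|\,D(\bmu)$. Also, $D=1$ for mutually singular measures, since a stochastic matrix has determinant at most $1$.

(1) Choose $a$ with $p_a=\min_i(p_i)$, and $b\neq a$. Put $\nu_b=(1-\theta)\pi_a+\theta\pi_b$, and $\nu_i=\pi_i$ for $i\neq b$. Then $\bnu$ is independent, $D(\bnu)=\theta$, and \eqref{eq:B} holds for an invertible $B$. Exchanging $\pi_a$ and $\pi_b$ if necessary, we have $\det B>0$. Let $\eta$ be the fractional division chosen for $\bnu$. As $\theta\pi_b=\nu_b-(1-\theta)\nu_a$, we have
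$$0\leq\theta\int\eta_a\,d\pi_b=\big(p_a-\theta\delta(\bnu)\big)-(1-\theta)\big(p_a+\delta(\bnu)\big)=\theta p_a-\delta(\bnu).$$
With Proposition~\ref{prop:law}, we get $\delta(\bmu)/D(\bmu)^s=\delta(\bnu)/\theta^s\leq\theta^{-\theta}p_a=c$.

(2) Suppose first that the $f_i$ are constant on the cells of a finite partition. Let $A_1,\ldots,A_{m+1}$ be the cells of positive $\mu$-measure, $\pi_x$ the normalized restriction of $\mu$ to $A_x$, and $\beta$ the average of the $\pi_x$. We identify a row $w\in\RR^m$ with the signed measure $\sum_{x\leq m}w_x(\pi_x-\pi_{m+1})$. For an $(n-1)\times m$ matrix $W$ with independent rows $w_1,\ldots,w_{n-1}$, we define $\Phi(W)>0$ by
$$\delta(\beta+tw_1,\ldots,\beta+tw_{n-1},\beta)=c\,\big(t^{n-1}\Phi(W)\big)^s,\qquad t>0\text{ small}.$$
For dependent rows we put $\Phi(W)=0$. By Proposition~\ref{prop:law}, $\Phi$ does not depend on $t$ and satisfies hypothesis (1) of Lemma~\ref{lem:minors}. If $W$ has full rank and vanishes outside the columns $J$, then the profile above has $D=t^{n-1}|\det W_J|$, and the first part of the theorem applies to it. This gives hypothesis (3).

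To check hypothesis (2), fix all rows but one and let $\phi(y)$ be the value of $\Phi$ when the free row is $y$. Consider an open ball centered at $0$, and take $t$ small enough for all $y$ in this ball. If $\phi(y)>0$, then \eqref{eq:sub} provides a linear form $\ell$ such that
$$\phi(y')^s\geq\phi(y)^s+\ell(y'-y)$$
for all $y'$ in the ball with $\phi(y')>0$. If $\phi(y')=0$, then $y'$ is a combination of the fixed rows, so $\phi(y'+\rho y)=\rho\phi(y)$ for $\rho>0$. Letting $\rho\to0$ extends the inequality to $y'$. If $\phi(y)=0$, the inequality holds with $\ell=0$. Hence $\phi^s$ is convex, and so is the set $\{\phi\leq1\}$. Since $\phi$ is nonnegative and positively homogeneous, it is subadditive.

We apply Proposition~\ref{prop:law} and Lemma~\ref{lem:minors} to $W=\big((\mu_i-\mu_n)(A_x)\big)_{i<n,\,x\leq m}$. This gives
$$\big(\delta(\bmu)/c\big)^{1/s}=\Phi(W)\leq\sum_J|\det W_J|\leq V(\bmu),$$
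because $V(\bmu)$ is the same sum of minors taken over all $m+1$ cells.

For a general profile, we replace each $f_i$ by its $\mu$-averages on the dyadic intervals of a given length. This does not change $\mu$. As the length tends to $0$, the new densities converge to the $f_i$ almost everywhere and in $L^1(\mu)$, by the martingale convergence theorem. So the new profiles are eventually independent, and the values of $\delta$ and $V$ converge. This proves $\delta(\bmu)\leq c\,V(\bmu)^s$.

Finally, $V\leq2(n-1)N$, and $(2(n-1))^\theta\leq2$ since $2(n-1)\leq2^{n-1}$. Thus $c\,V^s\leq4(n-1)\cB$.
\end{proof}

\begin{Rem}
The theorem measures the cost of truthfulness. Take equal entitlements, mutually singular measures $\pi_i$ with average $\beta$, and $\mu_i=(1-\varepsilon)\beta+\varepsilon\pi_i$ with $0<\varepsilon\leq1$. If the measures are known, we give player $i$ a set carrying $\pi_i$ and we get $P+\delta K_0$ with $\delta=(1-1/n)\varepsilon$. Here $D(\bmu)=\varepsilon^{n-1}$, so the best margin of a truthful mechanism realizing $K_0$ is exactly $c\,\varepsilon^n$.
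\end{Rem}

\section{Effective criteria and constructions}\label{sec:eff}

\subsection{How to test whether a relation matrix can be obtained truthfully}

Let $R=(r_{ij})$ be a matrix of relations in $\{<,=,>\}$. A mechanism \emph{realizes} $R$ if $\Delta_{ij}(\bmu)\,r_{ij}\,0$ for all $i,j$ and all independent profiles. By Lemma~\ref{lem:lottery}, we can then obtain $\mu_i(X_j)\,r_{ij}\,p_j$ in every outcome. Without incentives, Barbanel's theorem leaves only one condition: each row of $R$ either consists of equalities or contains both ``$<$'' and ``$>$''.

In the spirit of \cite{CA}, we call $j$ a \emph{friend} of $i$ if $r_{ij}$ is ``$>$'', and an \emph{enemy} of $i$ if $r_{ij}$ is ``$<$''. We say that \emph{enmity is mutual} if $i$ is an enemy of $j$ whenever $j$ is an enemy of $i$.

\begin{Thm}\label{thm:rel}
Let $p$ be positive entitlements and let $R$ be a relation matrix in which enmity is mutual. There is a truthful mechanism realizing $R$ if and only if:
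\begin{enumerate}
\item for each $j$, either $r_{jj}$ is ``$>$'' or column $j$ consists of equalities;
\item whenever $r_{ij}$ is ``$>$'', the case $i=j$ included, $i$ and $j$ have a common enemy.
\end{enumerate}
\end{Thm}

The construction below uses trades that the players can only accept or refuse. This idea comes from posted-price mechanisms \cite{HR} and from the random proposals of \cite{MT}. Here the trades are tailored to the measures of the players who do not take part in them.

\begin{proof}
\emph{Necessity.} Take an independent profile $\bmu$ whose Lebesgue densities lie between $3/4$ and $5/4$. For $i\neq j$, both $\bmu'=\bmu[j\to2\mu_i-\mu_j]$ and $\bmu''=\bmu[j\to2\mu_j-\mu_i]$ are independent profiles. By \eqref{eq:T},
$$\Delta_{jj}(\bmu')\geq2\Delta_{ij}(\bmu)-\Delta_{jj}(\bmu),\qquad\Delta_{jj}(\bmu'')\geq2\Delta_{jj}(\bmu)-\Delta_{ij}(\bmu).$$
If $r_{jj}$ is ``$=$'', these inequalities give $\Delta_{ij}(\bmu)=0$. If $r_{jj}$ is ``$<$'', the first one gives $\Delta_{ij}(\bmu)<0$ for all $i$. As enmity is mutual, row $j$ of $\Delta(\bmu)$ is then negative, although its sum is zero. This contradiction proves (1).

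For $i=j$, condition (2) holds because the rows of $\Delta$ have sum zero. Let $i\neq j$ and $\gamma=\Delta_{ij}(\bmu)>0$. Let $\bmu^\rho$ be obtained by moving $j$ towards $i$ with ratio $\rho$. By \eqref{eq:T} and (1), we have $\Delta_{jj}(\bmu^\rho)\geq(1-\rho)\gamma$. So there is an $l$ with $\Delta_{jl}(\bmu^\rho)\leq-\theta(1-\rho)\gamma$. Rows $i$ and $j$ of $\Delta(\bmu^\rho)$ differ by at most $\rho$ in each entry. Hence, for small $\rho$, we also have $\Delta_{il}(\bmu^\rho)<0$, and $l$ is a common enemy.

\emph{Sufficiency.} By (1), nobody is her own enemy, and if $j$ and $l$ are enemies then $r_{jj}$ and $r_{ll}$ are ``$>$''. A \emph{type} consists of an ordered pair $(j,l)$ of enemies and, optionally, of a \emph{witness} $k\notin\{j,l\}$ for whom $j$ is a friend and $l$ is an enemy. Let $H$ be the countable set of step functions with rational values and rational breakpoints. We number by $t=1,2,\ldots$ the pairs formed by a type and a function $h\in H$.

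Each such pair defines a trade as follows. If the measures $(\mu_i)_{i\neq j,l}$ are dependent, nothing happens. Otherwise we choose bounded measurable functions $(g_i)_{i\neq j,l}$, depending only on these measures, such that $\int g_i\,d\mu_{i'}$ is $1$ for $i'=i$ and $0$ for the other $i'\neq j,l$. We put
$$y=h-\sum_{i\neq j,l}\Big(\int h\,d\mu_i\Big)g_i+g_k,\qquad y_t=\frac{2^{-t}\min_i(p_i)}{1+\sup|y|}\;y,$$
where the term $g_k$ is omitted if there is no witness. The trade is \emph{accepted} if
$$\int y_t\,d\mu_j>0>\int y_t\,d\mu_l.$$
Starting from $\eta=p$, we add $y_t$ to $\eta_j$ and subtract it from $\eta_l$, for each accepted trade. The normalization ensures that the result is a fractional division.

The declaration of a player has no effect on the functions $y_t$ of the trades that modify her own piece. It only decides which of them she agrees to. By telling the truth she agrees exactly to those that are profitable to her. So the mechanism is truthful.

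An accepted trade contributes positively to $\Delta_{jj}$ and $\Delta_{ll}$, and negatively to $\Delta_{jl}$ and $\Delta_{lj}$. If it has a witness, it also contributes positively to $\Delta_{kj}$ and negatively to $\Delta_{kl}$. It changes no other entry. All these signs agree with $R$. Moreover, by (2), every entry of $R$ which is not an equality is affected by some type.

It remains to see that, for an independent profile, a trade of each type is accepted. For $a\in\{j,l\}$, we have $\int y\,d\mu_a=\int h\,d\tau_a+\text{constant}$, where
$$\tau_a=\mu_a-\sum_{i\neq j,l}\Big(\int g_i\,d\mu_a\Big)\mu_i.$$
The signed measures $\tau_j$ and $\tau_l$ are independent, so no nontrivial combination of them vanishes on $H$. Thus the vectors $(\int h\,d\tau_j,\int h\,d\tau_l)$ form a $\mathbb Q$-vector space that spans $\RR^2$. Such a space is dense in $\RR^2$, so some $h$ gives an accepted trade.
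\end{proof}

\begin{Ex}
Consider the matrices
$$R_1=\begin{pmatrix}>&>&<&<\\>&>&<&<\\<&<&>&>\\<&<&>&>\end{pmatrix},\qquad
R_2=\begin{pmatrix}>&<&>&>\\<&>&>&>\\>&>&>&<\\>&>&<&>\end{pmatrix}.$$
For known independent measures, both can be satisfied. The matrix $R_1$ describes two rival camps, and a truthful mechanism realizes it. In $R_2$, players $1$ and $3$ are friends without a common enemy, so no truthful mechanism realizes it.
\end{Ex}

\subsection{The case of piecewise constant densities}

Suppose now that the cake is cut in advance into $m\geq n$ intervals $I_1,\ldots,I_m$, and that all true and declared densities are constant on each of them. The definition of $N(\bmu)$ involves many determinants. If we give up the optimality of the margin, a single Gram determinant is enough.

Let $v_i=(\mu_i(I_x))_{x\leq m}\in\RR^m$, let $W$ be the matrix with rows $v_i-v_n$ for $i<n$, and let $\Gamma=WW^T$ be their Gram matrix. Let $e_1,\ldots,e_m$ be the canonical basis of $\RR^m$. When $\det\Gamma>0$, we denote by $\alpha_1(x),\ldots,\alpha_n(x)$ the barycentric coordinates of the orthogonal projection of $e_x$ onto the affine hull of $v_1,\ldots,v_n$.

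\begin{Prop}\label{prop:gram}
In this setting, put
$$\delta=c\,\Big(\frac{\det\Gamma}{2(n-1)}\Big)^{s/2}.$$
Give player $j$ the fraction $p_j+\delta\,(s\,\alpha_j(x)-\theta)$ of $I_x$, or the fraction $p_j$ if $\det\Gamma=0$. This deterministic mechanism is truthful. Its sharing matrix is $P+\delta K_0$, with $\delta>0$ for every independent profile.
\end{Prop}

\begin{proof}
Let $U$ be an $(n-1)\times m$ matrix with orthonormal rows $u_l$, which we view as step functions. The form $\Omega=\det(u_l(x_i))_{i,l<n}/\sqrt{2(n-1)}$ satisfies
$$\vol_\Omega(\bmu)=\frac{\det(WU^T)}{\sqrt{2(n-1)}}.$$
The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(WU^T)^2\leq\det(WW^T)$. Equality holds when the row space of $U$ contains that of $W$. So the maximum over these forms is $L=\sqrt{\det\Gamma/(2(n-1))}$.

These forms are admissible. Indeed, $\Omega^{\bmu}_j(x)-\Omega^{\bmu}_j(y)$ is affine in each $v_l$, $l\neq j$, so it suffices to bound it when these vectors are canonical. Fix $i\neq j$. By \eqref{eq:expand} with $\tau=\mu_i$, this difference is $\pm\det(W'U^T)/\sqrt{2(n-1)}$, where the rows of $W'$ are a vector $e_a-e_b$ and the $n-2$ vectors $v_l-v_i$, $l\neq i,j$. The Gram determinant of these $n-2$ vectors is $0$ or $n-1$, and $\|e_a-e_b\|^2\leq2$. Thus $\det(W'U^T)^2\leq\det(W'W'^T)\leq2(n-1)$.

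Suppose $L>0$ and take a maximizing $U$. As a function of the $j$-th vertex, $\vol_\Omega$ is affine and is unchanged by orthogonal projection onto the affine hull of the $v_i$. It equals $L$ at $v_j$ and $0$ at the other $v_i$. Hence $\Omega_j^{\bmu}=L\,\alpha_j(x)$ on $I_x$, and our fractions are those of \eqref{eq:rule}. Proposition~\ref{prop:rule} concludes the proof. No lottery is needed, because the value of a part of $I_x$ only depends on its length.
\end{proof}

This mechanism requires only linear algebra and the extraction of roots. For $n=2$, the transfer is proportional to the difference of two quadratic scores, as in the scoring rule mechanisms of \cite{FWVP}.

When $m=n$, the optimal mechanism of Theorem~\ref{thm:mech} is just as easy to run. Let $M$ be the matrix with rows $v_i$. Then $D(\bmu)=|\det M|$ and $V(\bmu)=n|\det M|$, so $N(\bmu)=|\det M|$. If $M$ is invertible, the fractions are the entries of $M^{-1}(P+\cB K_0)$.

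\begin{Ex}
Take $n=m=3$, $p=(1/3,1/3,1/3)$ and
$$M=\begin{pmatrix}3/4&1/4&0\\0&2/3&1/3\\0&0&1\end{pmatrix}.$$
Here $c=\sqrt2/3$ and $\det M=1/2$, so $\cB=1/6$. We obtain
$$P+\cB K_0=\begin{pmatrix}1/2&1/4&1/4\\1/4&1/2&1/4\\1/4&1/4&1/2\end{pmatrix},\quad
M^{-1}(P+\cB K_0)=\begin{pmatrix}7/12&1/8&7/24\\1/4&5/8&1/8\\1/4&1/4&1/2\end{pmatrix}.$$
Row $x$ of the last matrix says how $I_x$ is cut. Suppose that player $1$ exaggerates and declares $(1,0,0)$. The determinant rises to $2/3$, but the true value of her piece falls from $1/2$ to $\frac13+\frac5{18\sqrt3}\approx0.494$. By Theorem~\ref{thm:upper}, no truthful mechanism realizing $K_0$ gives the players more than $1/2$ at this profile.
\end{Ex}

\section*{Conclusion}

When independent measures are known, the direction $K$ is arbitrary and the margin is any small enough number. When they are private, the only nontrivial direction is $K_0$, and the margin has to scale as the power $n/(n-1)$ of a volume. Two points are left open. For $n\geq3$ and a general profile, we have determined the best truthful margin only up to the factor $4(n-1)$. Moreover, Theorem~\ref{thm:rel} assumes that enmity is mutual, which leaves the following question:\\

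\emph{Which relation matrices can be realized truthfully when enmities may be one-sided?}

\begin{thebibliography}{FWVP24}

\bibitem[Bar96a]{Bar1} J.~B. Barbanel. Super envy-free cake division and independence of measures. \emph{J. Math. Anal. Appl.}, 197:54--60, 1996.

\bibitem[Bar96b]{Bar2} J.~B. Barbanel. On the possibilities for partitioning a cake. \emph{Proc. Amer. Math. Soc.}, 124:3443--3451, 1996.

\bibitem[BST23]{BST} X.~Bu, J.~Song, and B.~Tao. On existence of truthful fair cake cutting mechanisms. \emph{Artificial Intelligence}, 319, 2023. arXiv:2104.07387.

\bibitem[CA17]{CA} G.~Ch\`eze and L.~Amodei. How to cut a cake with a Gram matrix. arXiv:1707.02871, 2017.

\bibitem[CGG13]{CGG} R.~Cole, V.~Gkatzelis, and G.~Goel. Mechanism design for fair division: allocating divisible items without payments. In \emph{ACM Conference on Electronic Commerce}, 2013.

\bibitem[CLPP13]{CLPP} Y.~Chen, J.~K. Lai, D.~C. Parkes, and A.~D. Procaccia. Truth, justice, and cake cutting. \emph{Games Econom. Behav.}, 77:284--297, 2013.

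\bibitem[DWW51]{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1:59--74, 1951.

\bibitem[FWVP24]{FWVP} R.~Freeman, J.~Witkowski, J.~Wortman Vaughan, and D.~M. Pennock. An equivalence between fair division and wagering mechanisms. \emph{Management Science}, 70, 2024.

\bibitem[HR87]{HR} K.~M. Hagerty and W.~P. Rogerson. Robust trading mechanisms. \emph{J. Econom. Theory}, 42:94--107, 1987.

\bibitem[Kon20]{Kong} Y.~Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2020.

\bibitem[MT10]{MT} E.~Mossel and O.~Tamuz. Truthful fair division. In \emph{Symposium on Algorithmic Game Theory}, 2010. arXiv:1003.5480.

\bibitem[Roc87]{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econom.}, 16:191--200, 1987.

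\bibitem[Web99]{Webb} W.~A. Webb. An algorithm for super envy-free cake division. \emph{J. Math. Anal. Appl.}, 239:175--179, 1999.

\end{thebibliography}

\end{document}
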